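# On the Complexity of Interior-Point Newton Methods Started off the Central Path: A Lower Bound Exponential in the Dimension for All Perturbation Parameters and Linesearches

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the primal-dual interior-point Newton method when the perturbation parameter and the common primal-dual steplength may be chosen in any way that keeps the iterates interior. No merit function, monotonicity or neighborhood of a path is assumed. We construct linear programs in $n$ variables on which every such choice needs $\Omega(2^{n/2}/\log n)$ steps. The bound applies to halving the dual residual from a particular point on the quasi-central path, and to halving the duality gap from a particular strictly feasible point. In both cases it is sharp up to a polynomial factor. It also applies to attaining half the optimal value from any starting point whose components and their reciprocals are polynomially bounded. The data have exponentially many bits, so the results exclude strong polynomiality from these starting points, not polynomiality. They do not cover starting points on the central path.

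**Key words:** Interior-Point, Primal-Dual, Newton's Method, Quasi-Central Path, Strong Polynomiality.

## 1 Introduction

The interior-point Newton method of El-Bakry, Tapia, Tsuchiya and Zhang [6] leaves two numbers free at each iteration, the perturbation parameter $\mu$ and the steplength $\alpha$. A globalization strategy is a rule for choosing them. Argaez and Tapia [4] proposed a rule based on a modified augmented Lagrangian. They also replaced the central path by the quasi-central path, which does not require dual feasibility. Their work raises the question of how much a better merit function or a weaker notion of centrality can achieve. In this work we bound what the best possible rule can achieve, even if it knows the solution.

For nonconvex constraints, Wächter and Biegler [15] gave an example on which no choice of steplengths produces convergence. For linear programming convergence is not in doubt, and the issue is the number of steps. Megiddo and Shub [10] showed that continuous trajectories can pass near exponentially many vertices. Todd and Ye [14] proved a lower bound of order $n^{1/3}$ for a class of long-step methods.

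Allamigeon, Benchimol, Gaubert and Joswig [1] obtained a lower bound exponential in the dimension, and so proved that logarithmic barrier path-following is not strongly polynomial. This was extended to self-concordant barriers in [3] and, for short steps, in [17]. The underlying quantity, the straight line complexity, is studied in [2]. All these exponential bounds assume that the trajectory stays in a neighborhood of the central path. Hence they do not apply to the algorithm of [4], or to a linesearch that may come arbitrarily close to the boundary.

We make no assumption on the trajectory. The parameter $\mu$ may be raised or lowered by any factor at any iteration, and the steplength, common to the primal and dual variables, need only keep the iterates interior. We exhibit linear programs on which every such sequence of choices needs $\Omega(2^{n/2}/\log n)$ steps to do the following:

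1. attain half the optimal value, from any starting point whose components and their reciprocals are polynomially bounded, including Mehrotra's starting point (Theorem 5.1);
2. halve the dual residual, from the quasi-central point $x=z=e$ (Theorem 5.2);
3. halve the duality gap, from a particular strictly feasible primal-dual point (Theorem 5.3).

By contrast, $O(\sqrt n)$ steps halve the duality gap from a central point of any linear program [16]. Our results and those of [1] do not contain each other, since [1] restricts the trajectory but starts on the central path. As in [1], our data have exponentially many bits. Section 6 shows that this is unavoidable, because some rules in our class are polynomial.

The distance to the solution does not by itself give such a bound. For the problem of minimizing $Ux$ over $x\ge0$, one Newton step with $\mu=U$ takes $x=z=1$ to the central path, however large $U$ is. We must therefore prevent large increases in $\mu$. A Newton step adds the same amount $\alpha\mu$ to every linearized complementarity product. We build a polytope with one variable that, together with its multiplier, can grow only like the square root of the overall scale. Since this pair cannot absorb its share, every step that would increase the scale by more than a polynomial factor leaves the positive orthant.

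The polytope is made by repeated reflection, a device due to Ben-Tal and Nemirovski [5] and developed by Kaibel and Pashkovich [7]. Square-root behavior is also what prevents superlinear convergence on degenerate complementarity problems, as shown by Monteiro and Wright [13]. The orthogonality relations we use are standard in the analysis of infeasible methods [8, 12].

Section 2 describes the class of algorithms and Section 3 the polytope. Section 4 bounds the effect of one step. The lower bounds are proved in Section 5, and their sharpness in Section 6.

## 2 The problem and the algorithm

### 2.1 The perturbed KKT conditions

We consider the problem

$$\text{minimize } c^Tx\quad\text{subject to } Ax=b,\ x\ge0, \tag{2.1}$$

where $x\in\mathbb R^n$ and $A$ has full row rank. For $v=(x,y,z)$ let

$$F(v)=\begin{pmatrix}c+A^Ty-z\\ Ax-b\\ XZe\end{pmatrix},$$

where $X=\operatorname{diag}(x)$, $Z=\operatorname{diag}(z)$ and $e=(1,\dots,1)^T$. The first two blocks are the dual and primal residuals. We write $e_1$ for the first unit vector and $\mathcal R(A^T)$ for the range of $A^T$.

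**Definition 2.1** *A point $v$ is an interior-point if $(x,z)>0$. It is quasi-central if also $Ax=b$ and $XZe=\mu e$ for some $\mu>0$. A quasi-central point is central if its dual residual vanishes.*

The Jacobian $F'(v)$ is nonsingular at every interior-point.

### 2.2 A generic linesearch algorithm

**Algorithm 2.1 (Generic interior-point Newton algorithm)**

Step 0. Take an interior-point $v^0$ and a number $B\ge1$.

Step 1. For $k=0,1,2,\dots$ do

- 1.1 Choose any $\mu_k\ge0$ and any weight vector $\omega^k\in[1,B]^n$.
- 1.2 Solve $F'(v^k)\Delta v=-F(v^k)+(0,0,\mu_k\omega^k)$.
- 1.3 Choose any $\alpha_k\in(0,1]$ such that $v^{k+1}=v^k+\alpha_k\Delta v$ is an interior-point.

The usual method has $\omega^k=e$, which is allowed for every $B$. On problem (2.1), the algorithms of [4] and [6] are instances of Algorithm 2.1. We count every Newton step, including those of an inner loop.

Each step multiplies both residuals by $1-\alpha_k$. With $\rho_k=\prod_{j<k}(1-\alpha_j)$ we therefore have

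$$Ax^k=\rho_kAx^0+(1-\rho_k)b,\qquad z^k-\rho_kz^0-(1-\rho_k)c\in\mathcal R(A^T). \tag{2.2}$$

## 3 A polytope that imitates a parabola

Fix $r\ge3$ and put

$$n=2r+1,\qquad \lambda_j=2^{2^j-1}\ \ (0\le j\le r),\qquad T=\lambda_r .$$

Thus $\lambda_0=1$ and $\lambda_j=2\lambda_{j-1}^2$. Write $x=(x_1,p_1,\dots,p_r,q_1,\dots,q_r)$ and define the linear forms

$$u_j=x_1+\sum_{i=1}^j p_i,\qquad \tau_j=x_1-\sum_{i=1}^j \frac{p_i}{\lambda_i}\qquad(0\le j\le r).$$

**Definition 3.1** *In Sections 3–5, $Ax=b$ denotes the system*

$$q_j-\tau_j+\frac{u_{j-1}}{\lambda_j}=0\quad(1\le j\le r),\qquad \tau_r=1, \tag{3.1}$$

*and $P=\{x\ge0: Ax=b\}$.*

The matrix $A$ has full row rank. Its entries lie in $[-1,1]$ and have $O(2^r)$ bits.

**Proposition 3.1** *The set $P$ has the following properties.*

1. *Every $x\in P$ satisfies $x_1^2\le e^Tx$.*
2. *For each $s\in\{1,2,4,\dots,T\}$ there is an $x\in P$ with $x_1=s$ and $e^Tx\le ns^2$.*
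3. *There is an $\bar x\in P$ with all components in $[1/(4r),\,2]$.*
4. *Every $x\in P$ satisfies $x_1\le T$ and $e^Tx\le nT^2$. The problem of minimizing $-x_1$ over $P$ has optimal value $-T$, and its solution is unique, nondegenerate and strictly complementary.*

**Proof.** By (3.1),

$$u_j\tau_j-u_{j-1}\tau_{j-1}=p_j\Big(\tau_j-\frac{u_{j-1}}{\lambda_j}\Big)=p_jq_j .$$

Summing over $j$ gives $u_r=x_1^2+p^Tq$. Since $u_r\le e^Tx$, the first statement follows.

For the second, fix $x_1=1$ and ignore the equation $\tau_r=1$. We claim that for each $s\in\{1,2,4,\dots,\lambda_j\}$, the first $j$ equations have a nonnegative solution with $(u_j,\tau_j)=(s,1/s)$. This is clear for $j=0$. Suppose that $(u_{j-1},\tau_{j-1})=(s,1/s)$ with $s\le\lambda_{j-1}$, so that $s^2<\lambda_j$. There are two ways to continue:

- $p_j=0$ and $q_j=1/s-s/\lambda_j$, which gives $(u_j,\tau_j)=(s,1/s)$;
- $p_j=\lambda_j/s-s$ and $q_j=0$, which gives $(u_j,\tau_j)=(\lambda_j/s,\,s/\lambda_j)$.

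The numbers $s$ and $\lambda_j/s$ run through all powers of two up to $\lambda_j$, which proves the claim. Take $j=r$ and multiply the solution by $s$. This gives a point of $P$ with $x_1=s$ and $u_r=s^2$. Since $q_j\le\tau_j\le x_1$, we have $e^Tx\le s^2+rs\le ns^2$.

For the third statement take $p_j=1/(4r)$ for all $j$ and solve (3.1). Then $1\le\tau_j\le x_1\le9/8$ and $u_j\le11/8$. Hence $5/16\le q_j\le9/8$.

Finally, the last two equations in (3.1) give

$$x_1=T-Tq_r-\sum_{i<r}p_i. \tag{3.2}$$

So $x_1\le T$ on $P$. Also $p_j\le\lambda_jx_1\le T^2$ and $q_j\le x_1$, which gives $e^Tx\le nT^2$. Equality $x_1=T$ forces $q_r=0$ and $p_i=0$ for $i<r$. The remaining $r+1$ components are then determined and positive, namely $x_1=T$, $p_r=T(T-1)$ and $q_j=T(1-1/\lambda_j)$ for $j<r$. Equation (3.2) exhibits positive multipliers for the $r$ active bounds. $\diamond$

In particular, this last problem satisfies the standard assumptions for Newton's method listed in [4].

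## 4 The growth permitted by one step

### 4.1 Fundamental definitions

In Sections 4 and 5 we assume $B\ge2n$ and put $\mathcal B=[1/B,B]^n$. Observe that $\bar x\in\mathcal B$. We write $f\lesssim g$ if $f\le B^ag$ for an absolute constant $a$. Numerical constants and fixed powers of $n$ are absorbed by this notation.

**Definition 4.1** *A pair $(x,z)\ge0$ has level $\theta\in[0,B]$, with data $(\xi,\zeta,\gamma)$, if $\xi,\zeta\in\mathcal B$, $\gamma\in[0,1]$, $\theta+\gamma\ge1/2$, and*

$$Ax=A\xi,\qquad z-(\theta\zeta-\gamma e_1)\in\mathcal R(A^T).$$

*If $\theta>0$, the scale of the pair is $E=x^Tz+1/\theta$.*

By (2.2), the level will measure the dual residual that remains. The scale becomes large if that residual is nearly removed, or if the complementarity products are made large.

**Lemma 4.1** *Let $(x,z)$ have level $\theta$. Put $N=1+e^Tz$ and $H=N+\theta e^Tx$. Then*

$$\xi^Tz+\theta\zeta^Tx=x^Tz+\gamma x_1+(\theta\zeta-\gamma e_1)^T\xi, \tag{4.1}$$

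$$x_1\lesssim\sqrt{1+e^Tx}, \tag{4.2}$$

$$z_1+\gamma+\theta\lesssim\sqrt{\theta N}+N/T. \tag{4.3}$$

*Moreover $x^Tz\le BH$. If $\theta>0$, then*

$$H\lesssim E,\qquad x_1\lesssim\sqrt{E/\theta}\le E. \tag{4.4}$$

**Proof.** Equation (4.1) states that $x-\xi$ is orthogonal to $z-\theta\zeta+\gamma e_1$. It implies $x^Tz\le\xi^Tz+\theta\zeta^Tx+\gamma\xi_1\le BH$.

Since $B^2\bar x\ge\xi$, the point $x'=\bar x+(x-\xi)/B^2$ satisfies $x'\ge x/B^2$ and lies in $P$. Proposition 3.1(1) applied to $x'$ gives (4.2).

Let $s\in[1,T]$. Rounding $s$ up to a power of two, we obtain $\hat x\in P$ with $\hat x_1\ge s$ and $e^T\hat x\le4ns^2$. Since $A(\hat x-\bar x)=0$,

$$(z_1+\gamma)s\le z^T\hat x+\gamma\hat x_1=z^T\bar x+\gamma\bar x_1+\theta\zeta^T(\hat x-\bar x)\le2N+4nB\theta s^2 .$$

Take $s=\min\{T,\sqrt{BN/\theta}\}$, which is at least $1$. Together with $\theta\le\sqrt{B\theta N}$, this gives (4.3).

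Now let $\theta>0$. Then $1/B\le1/\theta\le E$, and (4.2) gives $x_1\lesssim\sqrt{H/\theta}\le\sqrt{HE}$. From (4.1),

$$H\lesssim x^Tz+x_1+1\lesssim E+\sqrt{HE}.$$

Hence $H\lesssim E$, and (4.4) follows. $\diamond$

We treat polynomial arcs rather than segments, so that higher-order steps are included. A Newton step is the case $d=1$.

**Definition 4.2** *Let $d\ge1$ and $11^d\le B$. An arc $(x(t),z(t))$, $0\le t\le1$, is admissible of degree $d$ if the following conditions hold.*

A4.1: *Each $(x(t),z(t))$ has level $\theta(t)$ with data $(\xi(t),\zeta,\gamma(t))$. The functions $x,z,\theta,\xi,\gamma$ are polynomials of degree at most $d$, and $\zeta$ is constant. Also $\theta(0)>0$ and $\theta(t)\le2\theta(0)$.*

A4.2: *We have $x(t)^Tz(t)=x(0)^Tz(0)+\beta t+O(t^{d+1})$, where*

$$\beta\le B^3\big(x(0)^Tz(0)+z_1(0)|\dot x_1(0)|+x_1(0)|\dot z_1(0)|\big).$$

Since $B\ge14$, the value $d=1$ is always allowed. Condition A4.2 is inherited by any initial portion of an arc, rescaled to $[0,1]$.

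**Proposition 4.1** *The segment traced by a step of Algorithm 2.1 satisfies A4.2 with $d=1$.*

**Proof.** At $t=0$ the Newton equations give $z_i\dot x_i+x_i\dot z_i=\alpha(\mu\omega_i-x_iz_i)$. Summing over $i$ gives $\beta\le nB\alpha\mu$. The equation for $i=1$ gives $\alpha\mu\le x_1z_1+z_1|\dot x_1|+x_1|\dot z_1|$. $\diamond$

### 4.2 The growth theorem

For $0<\epsilon\le1$ and a polynomial $f(t)=\sum_jf_jt^j$, let $\|f\|_\epsilon=\sum_j|f_j|\epsilon^j$. This norm is submultiplicative, bounds $|f|$ on $[0,\epsilon]$, and does not increase when terms are deleted.

**Lemma 4.2** *If $\deg f\le d$ and $11^d\le B$, then*

$$\|f\|_\epsilon\le B\max_{[0,\epsilon]}|f|,\qquad \|f-f(0)\|_\epsilon\le\epsilon B\max_{[0,1]}|f|,\qquad |f(1)|\le\epsilon^{-d}\|f\|_\epsilon .$$

**Proof.** By rescaling, it suffices to prove the first inequality for $\epsilon=1$. The Lagrange polynomials for the nodes $i/d$, $0\le i\le d$, have norms at most $(2d)^d/(i!\,(d-i)!)$. These bounds sum to $(4d)^d/d!\le11^d$. The second inequality follows from the first and $\|f-f(0)\|_\epsilon\le\epsilon\|f\|_1$. The third is immediate. $\diamond$

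**Theorem 4.1** *There is an absolute constant $C_0$ with the following property. If an admissible arc of degree $d$ starts at a pair of scale $E\le B^{-C_0d}\,T$, then $\theta(1)>0$ and the arc ends at a pair of scale at most $B^{C_0d}E$.*

**Proof.** Write $\theta_0=\theta(0)$. Let $\epsilon\in(0,1]$, to be chosen below, and put

$$G=E+\max_{0\le t\le\epsilon}\big(1+e^Tz(t)+\theta_0e^Tx(t)\big).$$

The implied constants will not depend on $\epsilon$ or $d$. We repeatedly use $1/B\le1/\theta_0\le E\le G$.

We first bound $\beta$. From (4.2), (4.3) and Lemma 4.2,

$$\|x_1\|_\epsilon\lesssim\sqrt{G/\theta_0}\le\sqrt{EG},\qquad \|z_1\|_\epsilon\lesssim\sqrt{\theta_0G}+G/T.$$

From (4.3) and (4.4),

$$x_1(0)\lesssim\sqrt{E/\theta_0}\le E,\qquad z_1(0)\lesssim\sqrt{\theta_0E}+E/T .$$

Since $\epsilon|\dot f(0)|\le\|f\|_\epsilon$, condition A4.2 gives

$$\epsilon\max\{\beta,0\}\lesssim E+z_1(0)\|x_1\|_\epsilon+x_1(0)\|z_1\|_\epsilon\lesssim E+\sqrt{EG}+EG/T. \tag{4.5}$$

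Next consider the polynomial $Q(t)=\xi(0)^Tz(t)+\theta_0\zeta^Tx(t)$. By (4.1), $Q=x^Tz+R$, where

$$R=\gamma x_1+(\theta\zeta-\gamma e_1)^T\xi-(\xi-\xi(0))^Tz-(\theta-\theta_0)\,\zeta^Tx .$$

Lemma 4.2 gives, for every $i$,

$$\|z_i\|_\epsilon\le BG,\quad \theta_0\|x_i\|_\epsilon\le BG,\quad \|\xi_i-\xi_i(0)\|_\epsilon\le\epsilon B^2,\quad \|\theta-\theta_0\|_\epsilon\le2\epsilon B\theta_0. \tag{4.6}$$

The norms of $\gamma$, $\theta$ and $\xi_i$ are at most $B^2$. Therefore

$$\|R\|_\epsilon\lesssim\sqrt{EG}+1+\epsilon G. \tag{4.7}$$

Since $\deg Q\le d$, we may delete all terms of degree greater than $d$ from $x^Tz+R$ without changing the sum. By A4.2, for $0\le t\le\epsilon$,

$$\frac{e^Tz(t)+\theta_0e^Tx(t)}{B}\le Q(t)\le E+\epsilon\max\{\beta,0\}+\|R\|_\epsilon .$$

Combining this with (4.5) and (4.7), we find an absolute constant $a\ge0$ such that

$$G\le B^a\Big(E+\sqrt{EG}+(\epsilon+E/T)\,G\Big).$$

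Choose $\epsilon=B^{-a}/4$. If $C_0\ge a+1$, then also $E/T\le B^{-a}/4$. The last term then contributes at most $G/2$, and we conclude that $G\lesssim E$.

It remains to pass to $t=1$. Let $H_1$ be the quantity $H$ of Lemma 4.1 at the end of the arc. By (4.6), the third inequality of Lemma 4.2 and $\theta(1)\le2\theta_0$, we have $H_1\le B^{a'd}E$ for an absolute constant $a'$. By (4.3),

$$\tfrac12\le\theta(1)+\gamma(1)\lesssim\sqrt{\theta(1)H_1}+H_1/T .$$

If $C_0$ is large enough, the last term, including its implied factor, is at most $1/4$. Hence $\theta(1)>0$ and $1/\theta(1)\lesssim H_1$. Since also $x(1)^Tz(1)\le BH_1$, the theorem follows on enlarging $C_0$. $\diamond$

## 5 Lower bound theory

Enlarge $C_0$ so that (4.4) gives $H\le B^{C_0}E$ and $x_1\le B^{C_0}E$. Define

$$K=\frac{2^r}{(8C_0+12)\,d\log_2B}. \tag{5.1}$$

We take $d=1$ until Section 5.3. If $B$ is bounded by a polynomial in $n$, then $K=\Omega(2^{n/2}/\log n)$. The bound remains exponential whenever $\log B$ is bounded by a polynomial in $n$.

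**Lemma 5.1** *Let $1\le k\le K$. Suppose that pairs $(x^j,z^j)$ of level $\theta_j$, $0\le j\le k$, are joined by admissible arcs of degree at most $d$, and that the first has scale at most $B^3$. Then $B\le\sqrt T$, and for $0\le j\le k$,*

$$\theta_j\ge T^{-1/2},\qquad x^j_1\le\sqrt T,\qquad z^j_1\le\sqrt T .$$

**Proof.** By (5.1), $B^{(8C_0+12)dk}\le2T\le T^2$. Hence $B^{3+C_0d(k+1)}\le\sqrt T$. By induction and Theorem 4.1, the $j$th pair has positive level and scale at most $B^{3+C_0dj}$. The conclusion follows from (4.4). $\diamond$

### 5.1 Infeasible and quasi-central starting points

**Theorem 5.1** *Let $B\ge2n$. Apply Algorithm 2.1 to the problem*

$$\text{minimize } -x_1\quad\text{subject to } Ax=b,\ x\ge0, \tag{5.2}$$

*from any point with $x^0,z^0\in[1/B,B]^n$. For every choice of $\mu_k$, $\omega^k$ and $\alpha_k$, the objective value at iterate $k$ is at least $-\sqrt T$ for $1\le k\le K$. The optimal value is $-T$.*

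**Proof.** By (2.2), iterate $k$ has level $\theta=\rho_k$ with data

$$\xi=\rho_kx^0+(1-\rho_k)\bar x,\qquad \zeta=z^0,\qquad \gamma=1-\rho_k .$$

The same formulas hold along each step, where $\rho$ is affine and nonincreasing. So A4.1 holds, and A4.2 holds by Proposition 4.1. The initial scale is at most $nB^2+1\le B^3$. Now apply Lemma 5.1. $\diamond$

**Remark 5.1** The theorem covers Mehrotra's starting point [11] with $B=1000n^3$. That rule takes the least-norm points $\tilde x$ of $\{Ax=b\}$ and $\tilde z$ of $c+\mathcal R(A^T)$. It forms $x'=\tilde x+\max\{0,-\frac32\min_i\tilde x_i\}e$, and $z'$ likewise, and sets

$$x^0=x'+\frac{x'^Tz'}{2e^Tz'}\,e,\qquad z^0=z'+\frac{x'^Tz'}{2e^Tx'}\,e .$$

The upper bounds follow from $\|\tilde x\|\le2\sqrt n$ and $\|\tilde z\|\le1$. For the lower bounds, $\tilde z$ is the projection of $-e_1$ onto the null space of $A$, so $\tilde z_1=-\|\tilde z\|^2$. The points with $s=1,2$ in Proposition 3.1 show that $\|\tilde z\|\ge1/(5n)$. Hence $1/(50n^2)\le z'_i\le5/2$. The equation $\tau_r=1$ gives $\|\tilde x\|_\infty\ge1/2$, so $e^Tx'\ge1/4$. Thus $x^0_i\ge1/(1000n^3)$.

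Theorem 5.1 allows the residuals to decrease linearly. In the next theorem the dual residual is not even halved.

**Theorem 5.2** *Let $B\ge2n$. Apply Algorithm 2.1 to the problem*

$$\text{minimize } -(e+e_1)^Tx\quad\text{subject to } Ax=Ae,\ x\ge0, \tag{5.3}$$

*from the quasi-central point $v^0=(e,0,e)$. For every choice of $\mu_k$, $\omega^k$ and $\alpha_k$, we have $\rho_k>1/2$ for all $k\le K$. In particular, every component of the dual residual exceeds $1$ in absolute value.*

**Proof.** By (2.2), a point of the trajectory with $\rho\ge1/2$ has level $\theta=2\rho-1$, with data $\xi=\zeta=e$ and $\gamma=1-\rho$. The initial scale is $n+1$.

Suppose that $k\le K$ is the first index with $\rho_k\le1/2$. Shorten the last step so that $\rho_k=1/2$. All $k$ steps are then admissible arcs and the last ends at level $0$, contrary to Lemma 5.1. Finally, the dual residual at iterate $k$ is $-\rho_k(2e+e_1)$. $\diamond$

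The point $v^0$ is central for the cost vector $e$. Thus Theorem 5.2 is also a lower bound for reoptimizing from a perfectly centered point after a change of cost.

### 5.2 Feasible starting points

The obstruction persists when both residuals vanish. Consider the problem in $n+1$ variables

$$\text{minimize } -(3e+e_1)^Tx\quad\text{subject to } Ax=b,\ \ e^Tx+x_{n+1}=T^4,\ \ (x,x_{n+1})\ge0, \tag{5.4}$$

and the starting point

$$x^0=\bar x,\qquad x^0_{n+1}=T^4-e^T\bar x,\qquad z^0=2e-e_1,\qquad z^0_{n+1}=5. \tag{5.5}$$

This point is strictly feasible for the primal and the dual, with multiplier $0$ for $Ax=b$ and multiplier $5$ for the new equation.

**Theorem 5.3** *Let $B\ge2n$. Apply Algorithm 2.1 to problem (5.4) from the point (5.5). For every choice of $\mu_k$, $\omega^k$ and $\alpha_k$, the duality gap exceeds half its initial value for all $k\le K$.*

**Proof.** All iterates are feasible. Put $\theta=z_{n+1}-3$. Whenever $0\le\theta\le B$, the first $n$ components $(x,z)$ have level $\theta$ with data $(\bar x,e,1)$. Initially $\theta=2$ and the scale is at most $B^3$. The proof of Proposition 4.1 applies to these $n$ components without change.

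We show by induction on $k\le K$ that the $k$th step is an admissible arc that raises $\theta$ by less than $1/T$. Denote values at the end of this step by a plus sign. Shorten the step, only as far as necessary, so that

$$0\le\theta^+\le\theta+1/T. \tag{5.6}$$

Since $\theta\ge T^{-1/2}$, we have $\theta^+\le2\theta$. Also $\theta^+\le2+k/T\le3$. The shortened step is therefore admissible. Lemma 5.1 gives $\theta^+>0$ and bounds $x_1,z_1,x_1^+,z_1^+$ by $\sqrt T$. Consequently

$$\alpha\mu\omega_1=x_1^+z_1+x_1z_1^+-(2-\alpha)x_1z_1\le2T .$$

By Proposition 3.1(4), $|x_{n+1}^+-x_{n+1}|\le nT^2$ and $x_{n+1}\ge0.9\,T^4$. Since $z_{n+1}\le6$, the last Newton equation gives

$$x_{n+1}(\theta^+-\theta)\le\alpha\mu\omega_{n+1}-z_{n+1}(x^+_{n+1}-x_{n+1})\le2BT+6nT^2\le5BT^2 .$$

As $B\le\sqrt T$ and $T\ge128$, this implies $\theta^+-\theta<1/T$. Both inequalities in (5.6) are strict, so the step was not shortened. This completes the induction.

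It follows that the duality gap is at least $x_{n+1}z_{n+1}>2.7\,T^4$. Its initial value is less than $5T^4$. $\diamond$

### 5.3 Other steps

**Theorem 5.4** *Let $B\ge\max\{2n,11^d\}$. Theorems 5.1 and 5.2 remain true, with $K$ given by (5.1) and $\rho_k$ the reduction factor of the dual residual, if any iteration may be replaced by one of the following.*

1. *A step of length $\alpha\le1$ along the Taylor polynomial, of degree between $1$ and $d$, of the curve defined by $F(v(t))=(1-t)F(v^k)+t(0,0,\mu_k\omega^k)$, provided the polynomial is interior on $[0,\alpha]$.*
2. *A Newton step to an interior-point with primal and dual steplengths $\alpha_P,\alpha_D\in(0,1]$ whose ratio lies in $[1/B,B]$.*
3. *A straight step to any interior-point, provided it multiplies each residual by a factor in $[0,1]$ and the value of $x^Tz$ at its midpoint is at most $B$ times the current value.*

**Proof.** In those proofs $\xi$ depends only on the reduction factor of the primal residual, and $\theta,\gamma$ only on that of the dual residual. Both factors are affine and nonincreasing along each of the three kinds of step. So it suffices to verify A4.2.

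For the first kind, the complementarity equations hold up to the degree of the polynomial. The proof of Proposition 4.1 therefore applies with that degree.

For the second, assume by symmetry that $\alpha_P\ge\alpha_D$. Positivity gives $-\alpha_Dx^T\Delta z\le x^Tz$. Hence

$$\beta=\alpha_P(\mu e^T\omega-x^Tz)-(\alpha_P-\alpha_D)x^T\Delta z\le nB^2\alpha_D\mu+Bx^Tz .$$

The first Newton equation gives $\alpha_D\mu\le x_1z_1+z_1|\dot x_1|+x_1|\dot z_1|$, and A4.2 follows.

For the third, $\beta\le z^Tx^++x^Tz^+\le(x+x^+)^T(z+z^+)\le4Bx^Tz$. $\diamond$

**Remark 5.2** Many codes obtain separate steplengths by applying one rule to the largest feasible primal step and to the largest feasible dual step. Such rules are also defeated. Let $\mathcal P$ and $\mathcal D$ be the affine spaces of primal points and dual slacks of (5.3). Consider the linear program in $2n$ variables whose corresponding spaces are $\mathcal P\times\mathcal D$ and $\mathcal D\times\mathcal P$. Start with all components equal to $1$ and take unit weights. By induction, the primal iterate has the form $(x,z)$ and the dual iterate the form $(z,x)$. The two steplengths then coincide, and Theorem 5.2 applies to the first block.

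## 6 Sharpness of the bounds

We now show that Algorithm 2.1 includes a polynomial method starting from $x=z=e$. The estimates are standard ones [12, 16]. The rule ties the product $\alpha\mu$, rather than $\mu$, to the current complementarity, so that $\mu$ can increase.

**Proposition 6.1** *Let any problem (2.1) have a KKT point $(x^*,y^*,z^*)$. Put $M=n+e^Tx^*+e^Tz^*$ and let $0<\varepsilon\le1/2$. From $x^0=z^0=e$, an instance of Algorithm 2.1 with unit weights reaches $\rho_k\le\varepsilon$ and $(x^k)^Tz^k\le\varepsilon$ in $O(n^2\log(M/\varepsilon))$ steps.*

**Proof.** Write the Newton direction as $\Delta^a+\mu\Delta^c$, and use the norm

$$|\Delta|^2=\sum_i\Big(\frac{z_i}{x_i}\Delta x_i^2+\frac{x_i}{z_i}\Delta z_i^2\Big).$$

Let $\eta=(120n)^{-2}$ and $\nu_0=1$. At each iteration set

$$\alpha=\min\Big\{\frac12,\frac{\sqrt{\eta\nu}}{2|\Delta^a|}\Big\},\qquad \mu=\frac{\eta\nu}{\alpha},\qquad \nu^+=(1-\alpha+\eta)\nu .$$

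We claim that $\|XZe-\nu e\|\le\nu/2$ is maintained. Indeed, it implies $|\Delta^c|^2=\sum_i1/(x_iz_i)\le2n/\nu$, so the step has norm at most $\sqrt{\eta\nu}$. Each variable changes by a fraction at most $\sqrt{2\eta}<1$. The second-order term in $XZe$ has norm at most $\eta\nu/2$. The new deviation is therefore at most $\nu^+/2$.

Next we bound $|\Delta^a|$. The vectors $\Delta x^a+\rho(e-x^*)$ and $\Delta z^a+\rho(e-z^*)$ are orthogonal. With $S=z^T(e+x^*)+x^T(e+z^*)$, the Newton equations and the triangle inequality give

$$|\Delta^a|\le\sqrt{x^Tz}+3\rho S\sqrt{2/\nu}.$$

At $k=0$ this is at most $10M$, so $1-\rho_1\ge\sqrt\eta/(20M)$. The vectors $x-\rho e-(1-\rho)x^*$ and $z-\rho e-(1-\rho)z^*$ are also orthogonal, whence

$$\rho(1-\rho)S\le x^Tz+\rho M\le2n\nu+\rho M .$$

The ratio $\nu/\rho$ grows by a factor of at least $1+\eta$ per step. Hence $\rho M\le\nu$ after $O(\eta^{-1}\log M)$ steps. From then on $|\Delta^a|\le15n\sqrt\nu/(1-\rho)$, and so $\alpha\ge4\eta(1-\rho)$.

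While $\rho>1/2$, the quantity $1-\rho$ now grows by a factor of at least $1+2\eta$ per step. So $\rho\le1/2$ after $O(\eta^{-1}\log 2M)$ steps in all. At that time $\nu\le(1+\eta)^k=(2M)^{O(1)}$. Thereafter $\alpha\ge2\eta$, and each step multiplies both $\rho$ and $\nu$ by at most $1-\eta$. $\diamond$

**Corollary 6.1** *With unit weights, the least number of steps that halves the dual residual in Theorem 5.2, or the duality gap in Theorem 5.3, is $\Omega(2^r/\log n)$ and $O(n^22^r)$.*

**Proof.** The lower bounds are those theorems with $B=2n$.

If $x$ is feasible for (5.3), then $\bar x+(x-e)/(4r)$ lies in $P$ and dominates $x/(4r)$. Hence $e^Tx^*\le4rnT^2$. Also $e^Tz^*=c^T(e-x^*)\le2e^Tx^*$. So $\log M=O(2^r)$, and Proposition 6.1 applies.

For (5.4) let $n'=n+1$. From any strictly feasible point, a damped Newton step with $\mu=x^Tz/(n'+\sqrt{n'})$ reduces the potential

$$(n'+\sqrt{n'})\ln x^Tz-\sum_i\ln x_iz_i$$

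by an absolute constant ([9]; see [16, Chapter 4]). This potential is at least $\sqrt{n'}\ln x^Tz$. At the point (5.5) it exceeds that bound by $O(n2^r)$. Hence $O(n2^r)$ steps halve the gap. $\diamond$

## 7 Summary and Concluding Remarks

We have shown that no rule for the perturbation parameter and the common steplength makes the primal-dual Newton method strongly polynomial from the point $x=z=e$, from Mehrotra's starting point, or from an arbitrary strictly feasible point. The result is independent of the merit function and of the notion of centrality, since it assumes only that the iterates are interior. It also separates the two paths considered in [4]. From a central point, $O(\sqrt n)$ steps always halve the duality gap. From a quasi-central point, halving the dual residual can require exponentially many steps.

Several cases are outside our theorems. We make no claim for central starting points, including the usual start of a self-dual embedding, or for starting points large enough to dominate the solution. We also do not treat unrelated primal and dual steplengths, resets of the multipliers, or corrector steps other than those in Theorem 5.4. Finally, the difficulty belongs to the Newton iteration rather than to the linear programs: one simplex pivot leads from the vertex $p=0$ to the solution of (5.2).

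## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig. Log-barrier interior point methods are not strongly polynomial. SIAM Journal on Applied Algebra and Geometry 2 (2018) 140–178.

[2] X. Allamigeon, D. Dadush, G. Loho, B. Natura and L.A. Végh. Interior point methods are not worse than simplex. arXiv:2206.08810.

[3] X. Allamigeon, S. Gaubert and N. Vandame. No self-concordant barrier interior point method is strongly polynomial. STOC 2022; arXiv:2201.02186.

[4] M. Argaez and R.A. Tapia. On the global convergence of a modified augmented Lagrangian linesearch interior point Newton method for nonlinear programming. TR95-29, Rice University, 1995 (revised 1997).

[5] A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. Mathematics of Operations Research 26 (2001) 193–205.

[6] A.S. El-Bakry, R.A. Tapia, T. Tsuchiya and Y. Zhang. On the formulation and theory of the Newton interior-point method for nonlinear programming. Journal of Optimization Theory and Applications 89 (1996) 507–541.

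[7] V. Kaibel and K. Pashkovich. Constructing extended formulations from reflection relations. IPCO 2011.

[8] M. Kojima, N. Megiddo and S. Mizuno. A primal-dual infeasible-interior-point algorithm for linear programming. Mathematical Programming 61 (1993) 263–280.

[9] M. Kojima, S. Mizuno and A. Yoshise. An $O(\sqrt nL)$ iteration potential reduction algorithm for linear complementarity problems. Mathematical Programming 50 (1991) 331–342.

[10] N. Megiddo and M. Shub. Boundary behavior of interior point algorithms in linear programming. Mathematics of Operations Research 14 (1989) 97–146.

[11] S. Mehrotra. On the implementation of a primal-dual interior point method. SIAM Journal on Optimization 2 (1992) 575–601.

[12] S. Mizuno. Polynomiality of infeasible-interior-point algorithms for linear programming. Mathematical Programming 67 (1994) 109–119.

[13] R.D.C. Monteiro and S.J. Wright. Local convergence of interior-point algorithms for degenerate monotone LCP. Computational Optimization and Applications 3 (1994) 131–155.

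[14] M.J. Todd and Y. Ye. A lower bound on the number of iterations of long-step primal-dual linear programming algorithms. Annals of Operations Research 62 (1996) 233–252.

[15] A. Wächter and L.T. Biegler. Failure of global convergence for a class of interior point methods for nonlinear programming. Mathematical Programming 88 (2000) 565–574.

[16] S.J. Wright. Primal-Dual Interior-Point Methods. SIAM, Philadelphia, 1997.

[17] M. Zong, Y.T. Lee and M.-C. Yue. Short-step methods are not strongly polynomial-time. arXiv:2201.02768.
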